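# An Order Barrier for Trained Symplectic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symplectic networks built on higher order integrators have been reported to be more accurate than those built on the symplectic Euler method. Training can absorb discretization errors, so it is not clear that the order should matter once the weights are optimized. We show that for ReLU and its smoothings the answer depends on the size of the weights, measured by the sum of $|\tau|\,\|W\|^2$ over all stages, where $\tau$ is the step size. The threshold is $6\sqrt3$ in every dimension. Below it, each autonomous system of the network's own form with invertible weights has a finite set of short-time data on which the best Euler network with $N$ layers has error of exact order $N^{-2}$. A network of order $r$ with the same number of parameters reaches $N^{-r}$. Above the threshold, Euler networks of bounded depth fit such data exactly. The proof rests on matrix analogues of the planar Mahler and Blaschke–Santaló inequalities.

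**Keywords:** Hamiltonian neural network, symplectic partitioned Runge–Kutta method, order barrier, depth separation, volume product.

## 1. Introduction

Hamiltonian networks (H-Nets) apply the symplectic Euler method to a separable Hamiltonian system with trainable parameters (Galimberti et al. (2023)). They were extended in (Maslovskaya and Ober-Blöbaum (2024)) to SPRK Nets, which use explicit symplectic partitioned Runge–Kutta methods of higher order. In the experiments of that paper, orders one and two perform alike, and the improvement starts at order three. We ask whether the order can give a provable advantage when all weights are chosen optimally. Can a first order network learn away its own discretization error?

There are reasons to expect that it can. A learned Hamiltonian can compensate for the error of the integrator (Chen et al. (2020); Offen and Ober-Blöbaum (2022)), and compositions of shears of arbitrary signs approximate general symplectic maps (Jin et al. (2020)). On the other hand, a splitting method with nonnegative steps has order at most two (Sheng (1989); Suzuki (1991); Goldman and Kaper (1996)). This barrier is made quantitative in (Chin (2005)). Modified potentials raise it to four (Chin (1997); Auzinger et al. (2019)), and lower bounds on the Trotter error are given in (Hahn et al. (2025)). In all these results the vector fields are prescribed. They do not apply to a network which chooses a new vector field at every stage after seeing the data.

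This work answers the question as follows. For ReLU-type activations, the order two barrier survives the optimization of all weights, biases and nonnegative step sizes, with any number of neurons per stage, as long as the total weight stays below $6\sqrt3$. This gives a depth separation between H-Nets and higher order SPRK Nets, to our knowledge the first one. The constant is sharp in every dimension. We also show that the hypothesis on the activation is needed, since the lower bound fails for $\tanh$.

## 2. Preliminaries

### 2.1 Hamiltonian and SPRK networks

Vector norms are Euclidean, $\|\cdot\|$ is the spectral norm, and $t_+=\max(t,0)$. For $u=(W,\beta,\eta)$ and $x\in\mathbb R^n$, let
$$f(x,u)=W^\top\sigma(Wx+\beta)+\eta,$$
where $\sigma$ acts componentwise. A *stage* with step $\tau$ is a *drift* or a *kick*, given respectively by
$$(q,p)\mapsto(q+\tau f(p,u),\,p),\qquad (q,p)\mapsto(q,\,p-\tau f(q,u)).$$

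An SPRK Net with $N$ layers on $[0,T]$ has square matrices $W$ and step size $h=T/N$. Each layer applies, for $i=1,\dots,s$, a drift with step $hb_i$ and a kick with step $h\hat b_i$. The coefficients are fixed and satisfy $\sum b_i=\sum\hat b_i=1$. The order of the net is the classical order of this splitting method. H-Net is the case $b=(0,1)$, $\hat b=(1,0)$. The second order Verlet method has $b=(0,1)$, $\hat b=(\frac12,\frac12)$.

In general each stage has its own parameters. We call the net *tied* if, within each layer, all drifts share their parameters and so do all kicks. A tied net has as many parameters as an H-Net of the same depth. Tied nets are used in the classification experiment of (Maslovskaya and Ober-Blöbaum (2024)).

**Definition 1.** The *budget* of a composition of stages is $\sum_j|\tau_j|\,\|W_j\|^2$. A *forward network* is any composition of stages with steps $\tau_j\ge0$, where each $W_j$ may have any number of rows.

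For a 1-Lipschitz activation, a network with budget $\Lambda$ has Lipschitz constant at most $e^\Lambda$. Bounding the budget is thus a way of controlling exploding gradients, as weight regularization does in (Galimberti et al. (2023)).

H-Nets and Verlet nets are forward networks. In contrast, every method of order at least three has a negative $b_i$ and a negative $\hat b_j$ (Goldman and Kaper (1996); Blanes and Casas (2005)).

**Definition 2.** A *rectifier* is a convex function $\sigma$ with $\sigma(t)=t_+$ for $|t|\ge1$.

Rectifiers are nondecreasing and 1-Lipschitz. They include ReLU and infinitely differentiable functions.

### 2.2 Learning a Hamiltonian flow

The data are generated by a system of the network's own form,
$$\dot q=f(p,u_2^*),\qquad \dot p=-f(q,u_1^*),\tag{1}$$
with constant parameters and invertible $W_1^*,W_2^*\in\mathbb R^{n\times n}$. Let $\phi_T$ be its flow. The error of a network $\Psi:\mathbb R^{2n}\to\mathbb R^{2n}$ on a finite set $\mathcal X\subset\mathbb R^{2n}$ is
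$$\mathcal E(\Psi)=\max_{z\in\mathcal X}|\Psi(z)-\phi_T(z)|.$$
The network acts on the phase space itself, with no feature augmentation.

## 3. Order barrier for trained networks

### 3.1 Linear forward stages

Differences of trajectories in a forward network with monotone activation obey a system
$$\dot x=A(t)y,\qquad \dot y=-B(t)x,\qquad 0\le t\le t_1,\tag{2}$$
with bounded measurable, symmetric positive semidefinite $A,B$. Write
$$D_A(x,y)=(x+Ay,y),\qquad K_B(x,y)=(x,y-Bx).$$
A *forward product* is a product of factors $D_{P_j}$ or $K_{P_j}$ with $P_j\ge0$. It is the fundamental matrix of a system (2) with piecewise constant coefficients.

The first result says how much it costs to return to the identity.

**Proposition 1.** *Suppose that the fundamental matrix of (2) equals $I$ at $t_1$, and that $A,B$ are not both zero almost everywhere. Then*
$$\int_0^{t_1}\|A\|\,dt\cdot\int_0^{t_1}\|B\|\,dt\ \ge\ 27 .$$

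The proof is given in Appendix A. Equality is attained by
$$(D_{\sqrt3}K_{\sqrt3})^3=I,\tag{3}$$
where scalar subscripts denote multiples of $I$. Indeed, for $n=1$ the matrix $D_{\sqrt3}K_{\sqrt3}$ has determinant $1$ and trace $-1$.

**Corollary 2.** *For $\Lambda<6\sqrt3$ and $\kappa>0$ there is $\varepsilon_1>0$ such that every forward product $M$ with $\sum\|P_j\|\le\Lambda$ and $\|M-I\|\le\varepsilon_1$ satisfies $\sum\operatorname{tr}P_j\le\kappa$.*

*Proof.* Otherwise there are such products converging to $I$ with $\sum\operatorname{tr}P_j>\kappa$. Write them as systems (2) on $[0,\Lambda]$ with $\|A\|+\|B\|\le1$. Along a subsequence, the coefficients converge weakly in $L^2$ and the fundamental matrices converge uniformly. Semidefiniteness, the norm bound and the integral form of (2) pass to the limit. The limit system returns to $I$ and has $\int\operatorname{tr}(A+B)\ge\kappa$. Proposition 1 gives $27\le\Lambda^2/4$, a contradiction. ∎

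The second result is the source of the rate. Identify $(x,y)$ with $\zeta=x+iy$, and write a real matrix $M$ as $\zeta\mapsto U\zeta+V\bar\zeta$. For invertible $U$, define
$$Z=V\bar U^{-1},\qquad \Theta(M)=\arg\det\bar U+\tfrac12\operatorname{Im}\operatorname{tr}Z^2,$$
using the principal argument. The function $\Theta$ is smooth near $I$ and measures a total angle of rotation. The exact flow of (2) with $A=B=\Omega$ for a short time $T$ has $U=e^{-iT\Omega}$ and $V=0$, so $\Theta=T\operatorname{tr}\Omega$. A forward product with the same total trace rotates further.

**Proposition 3.** *Let $M$ be a forward product of $L$ factors with $\ell=\frac12\sum\operatorname{tr}P_j\le\frac1{10}$. Then*
$$\Theta(M)\ \ge\ \ell+\frac{\ell^3}{48\,n^2L^2}.$$

The proof is given in Appendix B.

**Remark 1.** Let $n=1$, and suppose that all solutions of (2) close after one turn. The two rows of the fundamental matrix then trace a convex curve and its rotated polar curve, with areas $\frac12\int A$ and $\frac12\int B$. In this case Proposition 1 is the lower bound $27/4$ on the planar volume product (Mahler (1939)). Proposition 3 is an analogue of the opposite, Blaschke–Santaló, inequality with a deficit for polygons. The link between periodic equations and convex curves is classical (Petty and Barry (1962); Guggenheimer (1969)).

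We also need a sign estimate.

**Lemma 4.** *If $\int(\|A\|+\|B\|)\le\frac12$, the solution of (2) starting at $(0,e)$ satisfies $e\cdot x(t_1)\ge\frac12\int e^\top Ae$.*

*Proof.* Put $\alpha=\int e^\top Ae$ and $\omega=\sqrt{\alpha/2}$. The Cauchy–Schwarz inequality gives $\int|Ae|\le\omega$. The quantities $X=\max|x|$ and $Y=\max|y-e|$ satisfy $Y\le X/2$ and $X\le\omega+Y/2$. Hence $Y\le2\omega/3$, and $e\cdot x(t_1)\ge\alpha-\omega Y\ge2\alpha/3$. ∎

### 3.2 Depth separation below the threshold

We can now state the main result.

**Theorem 5.** *Let $\sigma$ be a rectifier and $0<\Lambda<6\sqrt3$. For every system (1) there are a finite set $\mathcal X$ and constants $c,T_0>0$ such that the following holds for all $0<T\le T_0$.*

1. *Every forward network $\Psi$ with $L\ge1$ stages and budget at most $\Lambda$ satisfies*
$$\mathcal E(\Psi)\ge c\,T^3L^{-2}.$$
*This remains true if $\Psi$ uses any convex, nondecreasing, 1-Lipschitz activation in place of $\sigma$.*
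2. *For all large $N$, some H-Net with $N$ layers and budget at most $\Lambda$ has error $O(T^3N^{-2})$.*
3. *For each method of order $r$ and all large $N$, some tied SPRK Net with $N$ layers has budget $O(T)$ and error $O(T^{r+1}N^{-r})$.*

The set $\mathcal X$ does not depend on $L$, $N$ or $T$. For a fixed small $T$, reaching accuracy $\varepsilon$ therefore takes of the order of $\varepsilon^{-1/2}$ layers for an optimally trained H-Net. A tied net of order $r$ needs only $O(\varepsilon^{-1/r})$ layers.

The idea is to place data in regions where (1) acts, up to translations, as the identity, a drift, a kick and a rotation. Below the threshold, the effect of a neuron cannot be undone by later stages. The first three kinds of region then determine the total drift and kick which the network applies in the fourth. By Proposition 3 the network rotates too far there. The complete proof is in Appendix C.

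**Remark 2.** The rotation region alone gives no barrier, because the forward product $K_{\tan(T/2)}D_{\sin T}K_{\tan(T/2)}$ is an exact rotation. The obstruction comes from the neurons being shared between regions.

### 3.3 Sharpness of the threshold

**Theorem 6.** *Let $\sigma$ be a rectifier. Fix a system (1), a set $\mathcal X$ of $m$ points and an SPRK method. Assume one of the following.*

- *(a) $\Lambda>6\sqrt3$. The method is arbitrary and may be symplectic Euler.*
- *(b) $\Lambda>0$, and the method has order at least three.*

*Then for all sufficiently small $T>0$ and all $N\ge4m+7$, some net with $N$ layers, not necessarily tied, has budget at most $\Lambda$ and error zero.*

*Proof.* Put $a=\sqrt3$ in case (a), and choose $0<a<\Lambda/6$ in case (b). Write the data as $z_i=(q_i,p_i)$. For all but finitely many $t\in(0,a)$, the points $Q_i=q_i+tp_i$ are distinct, and so are the points $P_i=p_i-aQ_i$. Fix such a $t$ and let $M=D_aK_aD_t$. We perturb the last two stages of $M$ so that $z_i$ is sent to $M\phi_T(z_i)$, and then apply $M^{-1}$.

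Call $g(x)=w(w\cdot x-d)_+$, with $|w|=1$, a *ramp*. The vectors $(g(Q_i))_i$ span $\mathbb R^{nm}$, even if we use only ramps whose hyperplanes avoid the $Q_i$. Indeed, a vector $(\xi_i)$ orthogonal to them satisfies, by continuity,
$$\sum_i(\xi_i\cdot w)(w\cdot Q_i-d)_+=0\quad\text{for all }w,d.$$
The jumps of the derivative in $d$ give $\xi_i\cdot w=0$ for generic $w$, so $\xi=0$.

Choose ramps $g_1,\dots,g_{nm}$ giving a basis at the $Q_i$, and $g'_1,\dots,g'_{nm}$ giving a basis at the $P_i$. The latter also give a basis at nearby points. Replace the kick field $aq$ by $aq+\sum c_lg_l(q)$, so as to obtain the required momenta. Then replace the drift field $ap$ by $ap+\sum c'_lg'_l(p)$, so as to obtain the required positions. All $c_l,c'_l$ are $O(T)$.

Fix $\gamma>0$ with $2\gamma nm<a$ and $6a+10\gamma nm\le\Lambda$. Take $T$ so small that $|c_l|,|c_l'|\le\gamma$. The opposite ramp $g^-(x)=-w(d-w\cdot x)_+$ satisfies $g+g^-=w(w\cdot x-d)$. Thus, up to a constant vector,
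$$ax+\sum c_lg_l=\Big(aI-2\gamma\sum w_lw_l^\top\Big)x+\sum\big((2\gamma+c_l)g_l+2\gamma g_l^-\big).$$
The matrix is positive definite with norm at most $a$, and all ramp coefficients are at least $\gamma$. We treat the drift in the same way. Finally, we use
$$M^{-1}=D_{a-t}K_aD_aK_a\ \text{ in case (a)},\qquad M^{-1}=D_{-t}K_{-a}D_{-a}\ \text{ in case (b)},$$
where the first formula follows from (3).

It remains to realize these maps on the data. In each layer we use one stage, with a step $\tau$ of the required sign, and set all other parameters to zero. Negative steps are needed only in case (b), where they exist. An affine field with semidefinite matrix $P$ is obtained from $W=(P/\tau)^{1/2}$, a large $\beta$ and a suitable $\eta$. Its budget is $\|P\|$.

A term $cg$ with $c\ge\gamma$ is obtained from the row $\sqrt{c/\tau}\,w$ with bias $-\sqrt{c/\tau}\,d$. For small $T$, all arguments of $\sigma$ then lie outside $[-1,1]$. This row adds at most $c$ to the budget, and a stage holds $n$ rows. In total we use at most $4m+7$ layers, with budget at most $6a+10\gamma nm$. ∎

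Case (a) shows that $6\sqrt3$ cannot be increased in Theorem 5, for any dimension, system or finite data set. Case (b) strengthens the separation. With independent stage parameters, a third order net of fixed depth fits data which no forward network of budget at most $\Lambda<6\sqrt3$ can fit at any depth.

### 3.4 Role of the activation function

Convexity of the activation cannot be replaced by monotonicity in Theorem 5.

**Proposition 7.** *Let $\sigma=\tanh$. For every system (1), finite set $\mathcal X$, time $T>0$ and $\Lambda>T(\|W_1^*\|^2+\|W_2^*\|^2)$, some forward network has budget at most $\Lambda$ and error zero.*

The proof is given in Appendix D.

## 4. Conclusion and future work

We showed that, for rectifier activations, training raises the order of H-Net on suitable data from one to two and no further, as long as the budget is below $6\sqrt3$. Higher order SPRK Nets pass this barrier through their negative steps. A forward network can pass it by making a full turn in phase space, and $6\sqrt3$ is the cost of the cheapest turn.

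Several questions remain. The borderline budget $6\sqrt3$ is not covered. The data set in Theorem 5 has size exponential in $n$, and its constants come from a compactness argument. Our lower bound also leaves open long time intervals and networks with augmented features.

## Appendix A. Proof of Proposition 1

We reduce the claim to a scalar eigenvalue problem and then use its Floquet discriminant. Put $a=\|A\|$ and $b=\|B\|$, with integrals $\bar a,\bar b$. If one of $A,B$ vanished almost everywhere, returning to $I$ would force the other to vanish as well. Hence $\bar a,\bar b>0$.

Let $H_a\subset L^2(a\,dt)$ and $H_b\subset L^2(b\,dt)$ be the subspaces of real functions with mean zero. Define a compact operator $\mathcal K:H_a\to H_b$ by
$$\langle\mathcal Kv,g\rangle=\int_0^{t_1}b(t)g(t)\int_0^ta(t')v(t')\,dt'\,dt .$$
Let $s_1\ge s_2$ be its largest singular values, and let $v_1\in H_a$ be a singular vector for $s_1$.

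**Step 1: $s_2\ge1$.** Every solution of (2) is periodic. Integrating $\frac d{dt}(x\cdot y)$ gives
$$E:=\int y^\top Ay=\int x^\top Bx .$$
Set $v=Ay/a$ and $g=Bx/b$, with value zero where the denominator vanishes. Their components lie in $H_a$ and $H_b$. Summing over components, we have
$$\|v\|^2\le E,\qquad\|g\|^2\le E,\qquad\langle\mathcal Kv,g\rangle=\int Bx\cdot(x-x(0))=E .$$

Let $r_A$ and $r_B\ge1$ be the ranks of $\int A$ and $\int B$. The vector $\int v_1Ay$ lies in the range of $\int A$. It therefore vanishes on a space of solutions of dimension at least $2n-r_A$. The solutions with $E=0$ are the constants with $y\in\ker\int A$ and $x\in\ker\int B$. They form a space of the smaller dimension $2n-r_A-r_B$.

Hence some solution has $E>0$ and all components of $v$ orthogonal to $v_1$. For this solution $E\le s_2\|v\|\|g\|\le s_2E$.

**Step 2: the discriminant.** For $\lambda\in\mathbb C$, let $M(\lambda)$ be the fundamental matrix at $t_1$ of the scalar system
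$$\dot x=ay,\qquad\dot y=-\lambda bx,\tag{A.1}$$
and let $\Delta=\operatorname{tr}M$. The function $\Delta$ is entire, and Picard iteration gives $\Delta(\lambda)=2-\bar a\bar b\lambda+O(\lambda^2)$. Rescaling $y$ by $|\lambda|^{1/2}$ shows that $|\Delta(\lambda)|\le2\exp(|\lambda|^{1/2}(\bar a+\bar b))$.

If $\Delta(\lambda)=\pm2$, there is a nonzero periodic or antiperiodic solution. It satisfies $\int a|y|^2=\lambda\int b|x|^2$. If $\int b|x|^2$ were zero, the solution would be constant and then zero. Thus $\lambda$ is real and nonnegative. Since $\Delta$ has order less than one, Hadamard's factorization theorem gives
$$2-\Delta=\bar a\bar b\,\lambda\prod_j(1-\lambda/\lambda_j),\qquad 2+\Delta=4\prod_j(1-\lambda/\lambda'_j),$$
where the zeros $\lambda_j,\lambda'_j$ are positive and listed increasingly with multiplicity.

Suppose that $\mathcal Kv=sg$ and $\mathcal K^*g=sv$ with $s>0$. With suitable additive constants, the periodic functions $x=\int_0^tav+\text{const}$ and $y=-s^{-1}\int_0^tbg+\text{const}$ satisfy $bx=sbg$ and $ay=av$. They solve (A.1) with $\lambda=s^{-2}$. If $s_1=s_2$, we obtain two independent periodic solutions. Then $M=I$ at this value, and $2-\Delta=\det(M-I)$ has a multiple zero. In both cases Step 1 gives $\lambda_1\le\lambda_2\le1$.

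The function $2+\Delta$ decreases strictly on $[0,\lambda'_1]$, and it equals $4$ both at $0$ and at $\lambda_1$. Hence $\lambda'_1<\lambda_1$. Evaluating the first product at $\lambda=\lambda'_1$ yields
$$4\le\bar a\bar b\,\lambda(1-\lambda)^2\le\tfrac4{27}\,\bar a\bar b .\qquad∎$$

## Appendix B. Proof of Proposition 3

Run each factor as a system (2) for unit time. Put $S=(A+B)/2$ and $R=(A-B)/2$, so that $R=\pm S$ and $\int\operatorname{tr}S=\ell$. In complex notation, $\dot\zeta=-iS\zeta+iR\bar\zeta$. This gives
$$\dot{\bar U}=i(S-RZ)\bar U,\qquad \dot Z=i(R-SZ-ZS+ZRZ),\qquad Z(0)=0 .$$
By uniqueness, $Z$ is symmetric. From $\|\dot Z\|\le\|S\|(1+\|Z\|)^2$ we obtain $\|Z\|\le\ell/(1-\ell)\le\frac19$. In particular, $U$ stays invertible and $|\arg\det\bar U|\le\frac{10}9\ell<\pi$.

Write $Z=X+iY$ with real symmetric $X,Y$. We have
$$\tfrac d{dt}\log\det\bar U=i\operatorname{tr}(S-RZ),\qquad \tfrac d{dt}\tfrac12\operatorname{tr}Z^2=i\operatorname{tr}(RZ-2SZ^2+RZ^3).$$
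Therefore
$$\dot\Theta=\operatorname{tr}S+2\operatorname{tr}SY^2-2\operatorname{tr}SX^2+\operatorname{Re}\operatorname{tr}RZ^3 .$$
The last term has modulus at most $\|Z\|\,\|S^{1/2}Z\|_F^2\le\frac19\operatorname{tr}S(X^2+Y^2)$, where $\|\cdot\|_F$ is the Frobenius norm.

Put $E=\int\operatorname{tr}SY^2$. Since $\dot X=SY+YS-XRY-YRX$, we have
$$\|\dot X\|\le3\|SY\|\le3(\operatorname{tr}S)^{1/2}(\operatorname{tr}SY^2)^{1/2}.$$
Thus $\|X\|^2\le9\ell E$ and $\int\operatorname{tr}SX^2\le9\ell^2E$. It follows that
$$\Theta(M)-\ell\ \ge\ \big(\tfrac{17}9-19\ell^2\big)E\ \ge\ E .$$

On the $j$th unit interval $S$ is constant. Put $\ell_j=\operatorname{tr}S$ and $\psi=\operatorname{tr}SY$. Then
$$|\dot\psi-\operatorname{tr}SR|\le(2\|Z\|+\|Z\|^2)\operatorname{tr}S^2\le\tfrac12\operatorname{tr}S^2 .$$
Since $\operatorname{tr}SR=\pm\operatorname{tr}S^2$, the function $\psi$ is monotone with $|\dot\psi|\ge\ell_j^2/(2n)$. On this interval, therefore,
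$$\int\psi^2\ge\tfrac12\iint(\psi(t)-\psi(t'))^2\,dt\,dt'\ge\frac{\ell_j^4}{48n^2}.$$
Finally, $\psi^2\le\ell_j\operatorname{tr}SY^2$ by the Cauchy–Schwarz inequality. Summing over $j$ gives
$$E\ge\frac{\sum_j\ell_j^3}{48n^2}\ge\frac{\ell^3}{48n^2L^2}.\qquad∎$$

## Appendix C. Proof of Theorem 5

Let $A^*=W_2^{*\top}W_2^*$ and $B^*=W_1^{*\top}W_1^*$. Let $G$ be the positive definite solution of $G^2A^*G^2=B^*$, so that $G^2$ is the geometric mean of $(A^*)^{-1}$ and $B^*$. The change of coordinates $(q,p)\mapsto(Gq,G^{-1}p)$ replaces $W$ by $WG$ in drifts and by $WG^{-1}$ in kicks. We work in these coordinates, where
$$A^*=B^*=:\Omega>0.$$
Errors, budgets and traces change by bounded factors. The original bound $\Lambda<6\sqrt3$ is used only in Step 3. The letter $C$ and the symbol $O$ in Steps 1–6 refer to constants depending only on (1) and $\Lambda$.

**Step 1: the data.** Let $\mathbf 1=(1,\dots,1)^\top$, and let $e_k$ be the standard basis of $\mathbb R^n$. For $j=0,\dots,3$ put
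$$q^j=(2j-1)\rho\,(W_1^*)^{-1}\mathbf 1,\qquad p^j=(2j-1)\rho\,(W_2^*)^{-1}\mathbf 1 .$$
Take $2n+5$ axis-parallel unit cubes in $\mathbb R^{2n}$, with the centers listed below. Fix $\rho$ so large that, on each cube, the arguments of $\sigma$ in (1) have modulus at least $3$ and the sign of the corresponding $2j-1$. For small $T$ their modulus stays at least $2$ along the flow. Then $\phi_T$ is affine on each cube, with the following linear part $M^*$.

| Centers | $M^*$ |
|---|---|
| $(q^0+v,\,p^0+v)$ with $v=\pm6ne_k$ (*null cubes*) | $I$ |
| $(q^0,p^1)$, $(q^0,p^3)$ | $D_{T\Omega}$ |
| $(q^1,p^0)$, $(q^3,p^0)$ | $K_{T\Omega}$ |
| $(q^2,p^2)$ | $\zeta\mapsto e^{-iT\Omega}\zeta$ |

Divide each cube into closed cubical cells of side $\delta$, where the integer $1/\delta$ is chosen in Step 3. Let $\mathcal X$ be the set of all their vertices.

Let $\Psi$ be a network as in part 1, and put $\varepsilon=\mathcal E(\Psi)/\delta$. We may assume that $\varepsilon$ is below any fixed positive constant, since otherwise the claim holds with a small $c$ and $T_0\le1$.

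**Step 2: reduction to ramps.** On $\mathcal X$, the network evaluates its activation at finitely many numbers. At these numbers the activation agrees with a piecewise linear interpolant of the form $\text{const}+\sum_l c_l(t-d_l)_+$, with $c_l\ge0$ and $\sum c_l\le1$. Here we use that it is convex, nondecreasing and 1-Lipschitz.

Replace the activation by this interpolant. The values on $\mathcal X$ do not change, and the field of stage $j$ becomes
$$\tau_jf(x,u_j)=\text{const}+\sum_\nu\mu_\nu w_\nu(w_\nu\cdot x-d_\nu)_+,\qquad \sum_\nu\mu_\nu w_\nu w_\nu^\top\le\tau_jW_j^\top W_j,\tag{C.1}$$
with $|w_\nu|=1$ and *masses* $\mu_\nu\ge0$. The total mass of all ramps in the network is at most $C$.

A ramp is *active* at an input if $w_\nu\cdot x>d_\nu$ when that input reaches its stage. The difference of two inputs is propagated by a forward product with matrices
$$\sum_\nu\theta_\nu\mu_\nu w_\nu w_\nu^\top,\qquad0\le\theta_\nu\le1 .\tag{C.2}$$
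Here $\theta_\nu=1$ if the ramp is active at both inputs, and $\theta_\nu=0$ if it is active at neither.

A ramp *meets* a cell $\Gamma$ if it is active somewhere on $\Gamma$. It *covers* $\Gamma$ if it is active everywhere on $\Gamma$. It *cuts* $\Gamma$ if it meets but does not cover it. Denote the corresponding total masses by $\operatorname{meet}(\Gamma)$, $\operatorname{cov}(\Gamma)$ and $\operatorname{cut}(\Gamma)$. A subscript $D$ restricts the count to drifts.

**Step 3: a good cell in each cube.** The stages preceding a given ramp form a volume preserving bijection with Lipschitz constant at most $C$. They map a unit cube into a ball of radius $C$. They map each cell cut by the ramp into the $C\delta$-neighborhood of one hyperplane. The cells of the cube which this ramp cuts thus have total volume at most $C\delta$.

Summing with the masses and averaging over the cells, we can select in each cube a cell $\Gamma$ with
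$$\operatorname{cut}(\Gamma)\le C\delta.$$
The selected cells in null cubes are called *null cells*. The selected cell in the cube centered at $(q^i,p^j)$ is denoted by $\Gamma_{ij}$.

Let $M_\Gamma$ be the forward product (C.2) with $\theta_\nu=1$ for the ramps covering $\Gamma$ and $\theta_\nu=0$ for all others. By telescoping, it differs by at most $C\operatorname{cut}(\Gamma)$ from the product associated with any two points of $\Gamma$. Applying this to the $2n$ edges at a vertex gives
$$\|M_\Gamma-M^*\|\le C(\operatorname{cut}(\Gamma)+\varepsilon).\tag{C.3}$$
Hence $\|M_\Gamma-I\|\le C(\delta+\varepsilon+T)$.

Fix $0<\kappa\le\frac1{10}$ so small that $e^{2\kappa}-1$ times the diameter of the union of the cubes is at most $\sqrt n$. By (C.1), Corollary 2 applies to $M_\Gamma$ in the original coordinates. We can therefore fix $\delta$, $T_0$ and the upper bound on $\varepsilon$, independently of the network, so that
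$$\operatorname{meet}(\Gamma)=\operatorname{cov}(\Gamma)+\operatorname{cut}(\Gamma)\le\kappa\quad\text{for every selected cell.}\tag{C.4}$$

**Step 4: comparison of cells.** Take two inputs in selected cells. By (C.2) and (C.4), their difference stays within $\sqrt n$ of its initial value at all stages. Also, the momentum of each input is within $\sqrt n/2$ of the momentum center of its cube.

Suppose that a drift ramp with direction $w$ meets a selected cell whose cube has momentum center $P$. The two bounds show that it covers every selected cell whose cube has a momentum center $P'$ with $w\cdot(P'-P)\ge2\sqrt n$.

For every unit vector $w$, some $v=\pm6ne_k$ satisfies $w\cdot v\ge6\sqrt n$. For $j=0,1,2$ we have $(j+1)p^j=p^0+jp^{j+1}$, and so
$$\frac1{j+1}\,w\cdot(p^0+v-p^j)+\frac j{j+1}\,w\cdot(p^{j+1}-p^j)=\frac{w\cdot v}{j+1}\ge2\sqrt n .$$
This proves the following property.

> $(*)$ A drift ramp which meets a selected cell with momentum center $p^0$ covers a null cell. If it meets one with center $p^j$, $j=1,2$, then it covers a null cell or every selected cell with center $p^{j+1}$.

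The same holds for kicks and position centers.

**Step 5: the data determine the masses.** In a selected cell $\Gamma$, take an edge with difference $\delta(0,e_k)$. Let $(x,y)$ be the propagated difference divided by $\delta$, and let $x^{(k)}$ be the final value of $x$. Let $\alpha_k$ be the sum of the $(k,k)$ entries of the drift matrices (C.2) of this edge. Then
$$\operatorname{cov}_D(\Gamma)\le\sum_k\alpha_k\le\operatorname{meet}_D(\Gamma).\tag{C.5}$$

In a null cell, $|x^{(k)}|\le2\varepsilon$. Lemma 4 and (C.4) give $\alpha_k\le4\varepsilon$. The substitution $(x,y)\mapsto(-y,x)$ exchanges drifts and kicks, and gives the same estimate for kicks. Thus the ramps which cover some null cell have total mass at most $C\varepsilon$.

By $(*)$, the kick ramps meeting $\Gamma_{01}$ or $\Gamma_{03}$ have mass at most $C\varepsilon$. For the edges in these cells we then have $y=e_k+O(\varepsilon)$ at every stage. Consequently
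$$\sum_k\alpha_k=\sum_ke_k\cdot x^{(k)}+O(\varepsilon)=T\operatorname{tr}\Omega+O(\varepsilon).$$
Write $\lesssim$ for an inequality up to an additive term $C\varepsilon$. Combining this identity with (C.5) and $(*)$ gives
$$T\operatorname{tr}\Omega\lesssim\operatorname{meet}_D(\Gamma_{01})\lesssim\operatorname{cov}_D(\Gamma_{22})\le\operatorname{meet}_D(\Gamma_{22})\lesssim\operatorname{cov}_D(\Gamma_{03})\lesssim T\operatorname{tr}\Omega .$$
The cells $\Gamma_{10}$ and $\Gamma_{30}$ give the same chain for kicks. Hence
$$\operatorname{cut}(\Gamma_{22})\le C\varepsilon,\qquad \ell:=\tfrac12\operatorname{cov}(\Gamma_{22})=T\operatorname{tr}\Omega+O(\varepsilon).\tag{C.6}$$

**Step 6: the lower bound.** By (C.3) and (C.6), the matrix $M_{\Gamma_{22}}$ is within $C\varepsilon$ of the rotation $e^{-iT\Omega}$. Since $\Theta$ is smooth near $I$,
$$\Theta(M_{\Gamma_{22}})=T\operatorname{tr}\Omega+O(\varepsilon)=\ell+O(\varepsilon).$$
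Proposition 3 applies by (C.4), and gives $\ell^3\le CL^2\varepsilon$. If $\ell\ge\frac12T\operatorname{tr}\Omega$, we obtain $T^3\le CL^2\varepsilon$. Otherwise (C.6) gives the stronger bound $T\le C\varepsilon$. Since $\mathcal E(\Psi)=\delta\varepsilon$, part 1 follows.

**Step 7: the upper bounds.** Apply a method of order $r$ with the parameters of (1) at every stage. For large $N$, all arguments of $\sigma$ on the data keep their signs and have modulus at least $3/2$. On each cube the method is therefore applied to an affine system, and its global error is $O(Th^r)$. The net is tied, and its budget is
$$T\sum_i\big(|b_i|\,\|W_2^*\|^2+|\hat b_i|\,\|W_1^*\|^2\big).$$
This proves part 3.

For part 2, take $N-1$ Verlet steps and merge adjacent kicks. The result consists of $N$ kicks alternating with $N-1$ drifts, all with steps $\tau\ge h/2$, where $h=T/N$. Put $\lambda=\sqrt{\tau/h}$. On the data, a stage with step $\tau$ and parameters $(W,\beta,\eta)$ equals the stage with step $h$ and parameters $(\lambda W,\lambda\beta,\lambda^2\eta)$, because $3\lambda/2>1$. The budget is unchanged. We obtain an H-Net with $N$ layers and error $O(T^3N^{-2})$, whose budget is at most $\Lambda$ for small $T_0$. ∎

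## Appendix D. Proof of Proposition 7

Let $x_1,\dots,x_m\in\mathbb R^n$ be distinct, and let $u^*$ be $u_1^*$ or $u_2^*$. We first show that $v^*=(f(x_i,u^*))_i$ is an interior point of the convex cone generated by all vectors $(f(x_i,u))_i$.

Otherwise there is $\xi\ne0$ with $\sum\xi_i\cdot f(x_i,u)\ge0$ for all $u$, and with equality at $u^*$. Varying $\eta$ gives $\sum\xi_i=0$. The step function
$$G_w(d)=\sum_{i:\,w\cdot x_i>d}\xi_i\cdot w$$
therefore has compact support. For every $C^1$ function $\psi$,
$$\sum_i(\xi_i\cdot w)\,\psi(w\cdot x_i)=\int\psi'G_w .$$

Take a single row $\lambda w$ with bias $-\lambda d$, and let $\lambda\to\infty$. This shows that $G_w\ge0$ almost everywhere. Equality at $u^*$ and $\tanh'>0$ then force $G_w=0$ for each row $w$ of $W^*$. The nonnegative quadratic form $\sum_i(\xi_i\cdot w)(x_i\cdot w)=\int G_w$ thus vanishes on a basis, and hence identically. So $G_w=0$ for all $w$. Its jumps for generic $w$ give $\xi=0$, a contradiction.

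Choose a simplex in the cone with $v^*$ in its interior. It shows that every vector near $v^*$ is realized by a combination of finitely many fixed fields $f(\cdot,u)$ with bounded nonnegative coefficients. This remains true after a small perturbation of the points $x_i$.

Now consider the trajectories of (1) starting in $\mathcal X$. If two of them have equal positions at some time, their momenta differ. Their velocities then differ too, since $f(\cdot,u_2^*)$ is injective. Such times are therefore isolated, and the same holds for equal momenta. Choose $t_0\in(0,T)$ at which all positions are distinct and all momenta are distinct.

Let $\tau>0$ be small. Discretize (1) by the symplectic Euler method on $[0,t_0]$ and on $[t_0+\tau,T]$, obtaining forward networks $\Psi_1$ and $\Psi_2$. With sufficiently fine steps, for all $z\in\mathcal X$,
$$|\Psi_1(z)-\phi_{t_0}(z)|\le\tau^2,\qquad|\Psi_2^{-1}(\phi_T(z))-\phi_{t_0+\tau}(z)|\le\tau^2 .$$
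The displacement from $\Psi_1(z)$ to $\Psi_2^{-1}(\phi_T(z))$, divided by $\tau$, differs by $O(\tau)$ from the vector field (1) at $\phi_{t_0}(z)$. By the first part of the proof, these displacements are realized exactly by finitely many forward kicks followed by forward drifts, with budget $O(\tau)$.

Inserting these stages between $\Psi_1$ and $\Psi_2$ gives error zero and budget $T(\|W_1^*\|^2+\|W_2^*\|^2)+O(\tau)$, which is at most $\Lambda$ for small $\tau$. ∎
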